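# Testing significance of factors for a nonbinary response variable with known scale

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62H15, 62H17; secondary 62C20, 41A17, 30D15

**Keywords:** Nonbinary response variable; Significant factors; Sparse contingency table; Cumulative link model; Minimax sample size; Algebraic curve; Transcendence measure

**Abstract.** An ordinal response with $q+1\ge3$ levels depends on $n$ discrete factors through a latent score with values in a fixed compact interval. The score function and the law of the factors are arbitrary. The link, which has a strictly log-concave density, and the thresholds are known. We study the number $N^*$ of observations needed to decide whether a given collection of $r\le n/2$ factors is significant or misses this property by a fixed small amount, as the number $d$ of cells in its table grows. Up to constants, $N^*$ lies between $d^{2/3}$ and $d$ however large $n$ is. An algebraic criterion decides whether $N^*$ is smaller than $d$ by a power of $d$, and for three levels and an analytic link the exponent is found in all cases. For the logit link $N^*\asymp d^{2/3}$. For the probit link with three levels $N^*=d\exp\{-(\log d)^{1/2+o(1)}\}$. For the complementary log-log link and almost all thresholds $N^*=d\exp\{-(\log d)^{1-1/q+o(1)}\}$.

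## 1. Introduction

In genetic association studies the grade $Y$ of a disease is recorded together with many discrete factors $X_1,\dots,X_n$. One hopes that a few factors carry all the information on $Y$. Such a collection is called *significant*, and the multifactor dimensionality reduction (MDR) method of Ritchie et al. [20] is a standard way to look for it. Bulinski and Rakitko [6] developed a version for nonbinary $Y$ (see also [5]). They compare collections of $r$ factors by cross-validated estimates of an error function involving a penalty function, and prove that the estimate of a significant collection is asymptotically minimal.

This leaves three difficulties. The collection with the least error need not be significant, and there may be no significant collection of the chosen size. For nonbinary $Y$ the penalty function has no canonical form [6, Section 4]. Finally, the asymptotics in [6] keep the table of the $r$ factors fixed, although its number $d$ of cells is exponential in $r$ and many cells may be empty.

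We therefore ask how many observations are needed to *confirm* that no relevant factor has been left out. For binary $Y$ no bound in terms of $d$ exists (Remark 1). A third level changes this if the response is measured on a known scale. Consider the cumulative link model [18]

$$\mathsf P(Y\ge j\mid X)=G(\mu(X)-t_j),\qquad j=1,\dots,q,\tag{1}$$

where $\mu$ is an arbitrary function of all the factors with values in a fixed compact interval. With $G$ Gaussian this is the multiple threshold model of genetics [19]. We assume that $G$ and the thresholds $t_1<\dots<t_q$ are known, as they are for a calibrated graded item [22]. The possible conditional laws of $Y$ then form a known curve. An omitted factor mixes different points of the curve, and the mixture falls off it. This is the classical basis of tests for neglected heterogeneity [11]. The problem is to detect the effect when most cells contain no observation.

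Let $N^*$ be the minimax sample size for this task at a fixed small accuracy, with $q\ge2$, $n\ge 2r$ and $d\to\infty$. The three usual links, which are often treated as interchangeable, give very different answers.

* For the logit link $N^*\asymp d^{2/3}$.
* For the probit link $N^*=d^{1-o(1)}$. If $q=2$, then $N^*=d\exp\{-(\log d)^{1/2+o(1)}\}$.
* For the complementary log-log link and almost all thresholds, $N^*=d\exp\{-(\log d)^{1-1/q+o(1)}\}$. Thus each further level increases the saving. If instead $q=2$ and $e^{t_2-t_1}$ is a reduced fraction with numerator $\kappa$, then $N^*\asymp d^{(2\kappa-2)/(2\kappa-1)}$.

The reason is that $k$ observations in one cell give an unbiased estimate of any polynomial of degree $k$ in the law of that cell. Hence $N^*$ is governed by how small a polynomial can be on the curve without being small on its convex hull.

The closest earlier results are the following. For a noiseless binary response, Beretta, Harms and Koch [3] found the sample size for selecting and testing relevant factors, and it grows like $\sqrt d$. The exponents $2/3$ and $6/7$, which are $(2\kappa-2)/(2\kappa-1)$ for $\kappa=2$ and $\kappa=4$, are known for testing closeness [2,10] and conditional independence [7]. Rates of the form $d/\log d$ are known for estimating functionals [23,25]. We are not aware of an earlier testing problem for discrete laws with the intermediate rates above. Our lower bounds use Poissonization, moment matching and masking by heavy cells, which come from this literature [2,7,24,25].

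In panel data, the special role of the logit link was shown by Chamberlain [9]. Exact and approximate moment conditions free of nuisance parameters are studied in [4] and [14]. The polynomials used below are conditions of this kind. Polynomial inequalities on transcendental curves were developed by Coman and Poletsky [12,13] (see also [16]), and we adapt their methods. We also need an inequality in the opposite direction, valid at *every* point of the convex hull outside the curve. This is the main analytic step for both the probit and the complementary log-log links.

Section 2 introduces the model, a general test and a reduction for lower bounds. Section 3 gives the criterion for a polynomial saving (Theorem 1) and the exact exponent for three levels. Section 4 applies them to the three links. Section 5 treats all collections of $r$ factors simultaneously (Theorem 2). Sections 6 and 7 establish the finer rates for the complementary log-log and probit links (Theorems 3 and 4).

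## 2. Notation and auxiliary results

Let $X=(X_1,\dots,X_n)$ take values in $\mathbb X=\{0,\dots,s\}^n$ and let $Y$ take values in $\{0,\dots,q\}$. We encode a law of $Y$ by the vector $v\in\mathbb R^q$ with $v_j=\mathsf P(Y\ge j)$. The probability of level $y$ is $\pi_y(v)=v_y-v_{y+1}$, where $v_0=1$ and $v_{q+1}=0$.

A *scale* is a continuous injective map $g:I\to\mathbb R^q$ of a nondegenerate compact interval such that all $\pi_y(g(\theta))$ are positive. Put $\Gamma=g(I)$ and let $H$ be the convex hull of $\Gamma$. We assume that

$$\mathsf P(Y\ge j\mid X)=g_j(\mu(X)),\qquad j=1,\dots,q,\tag{2}$$

where $g$ is known, while $\mu:\mathbb X\to I$ and the law of $X$ are unknown and arbitrary. The scale is *curved* if every point of $\Gamma$ is an extreme point of $H$. Then $q\ge2$, and $H\setminus\Gamma$ is nonempty and convex. Outside Remark 1, all scales are curved.

In model (1) one has $g_j(\theta)=G(\theta-t_j)$. Suppose that $q\ge2$ and $G$ has a positive, strictly log-concave density. Then $g_2'/g_1'$ is strictly increasing, so $g_2$ is a strictly convex function of $g_1$. By Jensen's inequality the scale is curved and

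$$v_2>G\big(G^{-1}(v_1)+t_1-t_2\big),\qquad v\in H\setminus\Gamma.\tag{3}$$

This covers the logit link $G(u)=(1+e^{-u})^{-1}$, the probit link $G=\Phi$ and the complementary log-log link $G(u)=\exp(-e^{-u})$.

Fix a collection $\beta$ of $r$ indices. The vector $X_\beta$ has $d=(s+1)^r$ possible values, called *cells*. Set

$$\Delta(\beta)=\mathsf E\sum_y\big|\mathsf P(Y=y\mid X)-\mathsf P(Y=y\mid X_\beta)\big|.$$

Thus $\beta$ is significant in the sense of [6] if and only if $\Delta(\beta)=0$.

This quantity controls the error function $Err(f)=\mathsf E|Y-f(X)|\psi(Y)$ of [6] for every penalty function $\psi\ge0$. Let $f_{opt}$ and $f^\beta$ be the optimal predictors based on $X$ and on $X_\beta$. Then

$$0\le Err(f^\beta)-Err(f_{opt})\le q\,\Delta(\beta)\max_y\psi(y).\tag{4}$$

Indeed, the difference of the two losses is at most $q\max\psi$ in modulus. Its mean becomes nonpositive when $\mathsf P(Y=\cdot\mid X)$ is replaced by $\mathsf P(Y=\cdot\mid X_\beta)$.

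**Definition.** $N^*$ is the least $N$ for which some test, based on $N$ independent copies of $(X,Y)$, accepts with probability at least $2/3$ whenever $\Delta(\beta)=0$ and rejects with probability at least $2/3$ whenever $\Delta(\beta)\ge\varepsilon$. The test may be randomized and may use all $n$ factors.

The scale and $\varepsilon$ are fixed and $d\to\infty$. Our upper bounds hold for all $n\ge r$ and $\varepsilon\in(0,1)$. Our lower bounds require $n\ge2r$ and *small* $\varepsilon$, meaning $\varepsilon\le\varepsilon_0$ for some $\varepsilon_0>0$ depending only on the scale. Positive constants $c,C$ may change from line to line. They may depend on the scale and on $\varepsilon$, but not on $n,r,s$.

**Remark 1.** Both a third level and knowledge of the scale matter. Let $X$ be uniform, and choose the values $\mu(x)$ independently and uniformly from the two endpoints of $I$. For fixed $r,s$ and $n\to\infty$, the quantity $\Delta(\beta)$ tends in probability to a positive constant. Yet a sample of fixed size is asymptotically distributed as if $Y$ were independent of $X$, with law equal to the midpoint $v$ of the two ends of $\Gamma$. If $q=1$, then $v\in\Gamma$, so for small $\varepsilon$ there is no bound on $N^*$ in terms of $d$. The same happens in (1) with $q=2$ and unknown thresholds, since $v$ lies on the curve given by other thresholds.

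For a polynomial $Q$ on $\mathbb R^q$, let $\|Q\|$ be the sum of the moduli of its coefficients and put $\|Q\|_\Gamma=\max_\Gamma|Q|$. Define

$$M_l(v)=\sup\{|Q(v)|:\ \deg Q\le l,\ \|Q\|_\Gamma\le1\}\in[1,\infty].$$

It is finite exactly when every polynomial of degree at most $l$ vanishing on $\Gamma$ also vanishes at $v$. In that case the Hahn–Banach and Carathéodory theorems give a finitely supported signed measure $m_l$ on $\Gamma$, of total variation $M_l(v)$, such that

$$\int Q\,dm_l=Q(v),\qquad \deg Q\le l.\tag{5}$$

For a probability measure $\varpi$ on $I$ put

$$v(\varpi)=\int g\,d\varpi,\qquad \Delta(\varpi)=\int\sum_y|\pi_y(g(\theta))-\pi_y(v(\varpi))|\,\varpi(d\theta).$$

Let $\varpi_x$ be the law of $\mu(X)$ in cell $x$. The law of $Y$ in this cell is $v(\varpi_x)$, and $\Delta(\beta)=\mathsf E\Delta(\varpi_{X_\beta})$. In particular, if $\beta$ is significant, the law of every cell of positive probability lies in $\Gamma$.

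**Lemma 1.** *There is a nonempty compact set $E\subset H\setminus\Gamma$, depending only on the scale and on $\varepsilon$, with the following property. If $\Delta(\beta)\ge\varepsilon$, then the cells whose laws lie in $E$ have total probability at least $\gamma:=\varepsilon/4$.*

**Proof.** The maps $v(\varpi)$ and $\Delta(\varpi)$ are weakly continuous, so $E=\{v(\varpi):\Delta(\varpi)\ge\varepsilon/2\}$ is compact. It misses $\Gamma$, since a probability measure on $H$ with an extreme barycenter is a point mass. As $\Delta(\varpi)\le2$, we get $\Delta(\beta)\le\varepsilon/2+2\mathsf P(v(\varpi_{X_\beta})\in E)$. If $E$ is empty, add any point of $H\setminus\Gamma$. □

The symbols $E$ and $\gamma$ keep this meaning below.

**Lemma 2.** *Let $N\ge k\ge2$ and*

$$\omega=\frac\gamma4\Big(1-\exp\Big\{-\frac{\gamma N}{4kd}\Big\}\Big)^{k-1}.\tag{6}$$

*Suppose that a polynomial $R$ of degree at most $k$ satisfies $R\ge0$ on $H$, $R\ge1$ on $E$ and $R\le\omega/2$ on $\Gamma$. Then there is a test based on $N$ copies of $(X_\beta,Y)$ whose two error probabilities are at most*

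$$2\exp\{-N\omega^2/(128k^2\|R\|^2)\}.\tag{7}$$

**Proof.** Replace each monomial $v_{j_1}\cdots v_{j_l}$ of $R$ by $\mathbb I\{y_1\ge j_1\}\cdots\mathbb I\{y_l\ge j_l\}$. This gives a function $\widehat R(y_1,\dots,y_k)$, bounded in modulus by $\|R\|$, whose mean on $k$ independent responses with law $v$ is $R(v)$. Note that $\|R\|\ge1$.

Split the observations in each cell, in order of arrival, into blocks of size $k$ and discard the remainder. Let $T$ be the sum of $\widehat R$ over all blocks. The test rejects when $T>3\omega N/(4k)$.

Given the cells of all observations, $T$ is a sum of at most $N/k$ independent terms. If $\Delta(\beta)=0$, its conditional mean is at most $\omega N/(2k)$. In any case this mean is at least the number $W$ of blocks in cells whose laws lie in $E$.

If a cell has probability $p$ and receives $N_x$ observations, then

$$\mathsf E\lfloor N_x/k\rfloor\ge\frac{\mathsf E N_x\mathbb I\{N_x\ge k\}}{2k}=\frac{Np}{2k}\,\mathsf P\big(\mathrm{Bin}(N-1,p)\ge k-1\big)\ge\frac{Np}{2k}\big(1-e^{-Np/(2k)}\big)^{k-1}.$$

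For the last step, require a success in each of $k-1$ disjoint groups of $\lfloor N/k\rfloor$ trials. If $\Delta(\beta)\ge\varepsilon$, the cells with law in $E$ and $p\ge\gamma/(2d)$ have total probability at least $\gamma/2$. Hence $\mathsf EW\ge\omega N/k$.

Changing one observation changes $W$ by at most one. Apply the bounded differences inequality to $W$, and Hoeffding's inequality conditionally to $T$, both with deviation $\omega N/(8k)$. This yields (7). □

For the lower bounds fix $v^*\in H\setminus\Gamma$ and write $v^*=v(\varpi^*)$ with $\varpi^*$ finitely supported. Then $\Delta(\varpi^*)>0$. A *type* is a pair $(\lambda,v)\in[0,1]\times(\Gamma\cup\{v^*\})$. It defines a product Poisson law on count vectors $\nu\in\mathbb Z_+^{q+1}$,

$$\Pi_{\lambda,v}(\nu)=e^{-\lambda}\prod_y\frac{(\lambda\pi_y(v))^{\nu_y}}{\nu_y!}.\tag{8}$$

For a probability measure $\Lambda$ on types, $\Pi_\Lambda$ denotes the corresponding mixture.

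**Lemma 3.** *Let $n\ge2r$, let $\rho>0$ be fixed, and let $h=h(d)\to0$ with $hd\to\infty$. Suppose that for large $d$ there are finitely supported probability measures $\Lambda_0,\Lambda_1$ on types such that*

(a) *$\Lambda_0$ is carried by types with $v\in\Gamma$, and $\Lambda_1\{(h,v^*)\}\ge\rho$;*

(b) *$h/4\le\int\lambda\,d\Lambda_i\le2h$ for $i=0,1$;*

(c) *the total variation distance between $\Pi_{\Lambda_0}^{\otimes d}$ and $\Pi_{\Lambda_1}^{\otimes d}$ is at most $1/4$.*

*If $\varepsilon\le\rho\Delta(\varpi^*)/12$, then $N^*>hd/6$ for large $d$.*

**Proof.** Give the cells independent types $(\lambda_x,v_x)$ with law $\Lambda_i$ and put $S=\sum_x\lambda_x$. Since $\operatorname{var}S\le2hd$, we have $hd/5\le S\le3hd$ with probability $1-o(1)$.

Let $\mathsf P(X_\beta=x)=\lambda_x/S$. Let $U$ be a block of $r$ further factors, uniform on its $d$ values and independent of $X_\beta$, and set the remaining factors to zero. If $v_x\in\Gamma$, put $\mu(x,u)=g^{-1}(v_x)$. Choose all other values $\mu(x,u)$ independently with law $\varpi^*$.

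For $i=0$ we have $\Delta(\beta)=0$. For $i=1$, with probability $1-o(1)$, at least $\rho d/2$ cells have type $(h,v^*)$. In these cells $\varpi_x$ is the empirical measure of $d$ draws from $\varpi^*$. By Hoeffding's inequality and a union bound, all of them satisfy $\Delta(\varpi_x)\ge\Delta(\varpi^*)/2$ with probability $1-o(1)$. On these events $\Delta(\beta)\ge\rho\Delta(\varpi^*)/12\ge\varepsilon$.

Now draw a Poisson number of observations with mean $S$. This number exceeds $hd/6$ with probability $1-o(1)$. If $N^*\le hd/6$, we could therefore distinguish $i=0$ from $i=1$ with sum of error probabilities at most $2/3+o(1)$.

The probability that two observations share a value of $(X_\beta,U)$ is at most $\mathsf E\sum_x\lambda_x^2/(2d)\le h$. Outside this event the experiment can be coupled with one in which the responses in cell $x$ are independent, have law $v_x$ and do not depend on $U$. In that experiment the table of counts of $(X_\beta,Y)$ is sufficient and has law $\Pi_{\Lambda_i}^{\otimes d}$. By (c), the sum of error probabilities is at least $3/4-o(1)$, a contradiction. □

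## 3. Criterion of polynomial saving in the sample size

We first turn bounds on $M_l(v^*)$ into lower bounds on $N^*$. In the next two lemmas $v^*\in H\setminus\Gamma$, $n\ge2r$ and $\varepsilon$ is small.

**Lemma 4.** *If $M_{\kappa-1}(v^*)<\infty$ for a fixed $\kappa\ge2$, then $N^*\ge c\,d^{(2\kappa-2)/(2\kappa-1)}$. Here $c$ and $\varepsilon_0$ may also depend on $\kappa$ and $v^*$.*

**Proof.** Write $m_{\kappa-1}=m^+-m^-$ in (5). If $m^+$ has mass $M$, then $m^-$ has mass $M-1$. Fix $v^\circ\in\Gamma$ and set

$$\Lambda_0=h\delta_{(1,v^\circ)}+\frac{1-h}M\,\delta_h\otimes m^+,\qquad \Lambda_1=h\delta_{(1,v^\circ)}+\frac{1-h}M\,\delta_h\otimes(\delta_{v^*}+m^-).$$

Conditions (a) and (b) of Lemma 3 hold with $\rho=1/(2M)$.

Let $l=\sum_y\nu_y$ and $\nu!=\prod_y\nu_y!$. The probability (8) is a polynomial of degree at most $l$ in $v$, so $\Pi_{\Lambda_0}(\nu)=\Pi_{\Lambda_1}(\nu)$ for $l<\kappa$. For $l\ge\kappa$ the two differ by at most $h^l/\nu!$. Moreover, $\Pi_{\Lambda_0}(\nu)\ge he^{-1}p^l/\nu!$, where $p=\min_y\pi_y(v^\circ)$. Therefore

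$$\chi^2(\Pi_{\Lambda_1},\Pi_{\Lambda_0})\le e\sum_{l\ge\kappa}h^{2l-1}\frac{((q+1)/p)^l}{l!}\le Ch^{2\kappa-1}.$$

Take $h=c\,d^{-1/(2\kappa-1)}$ with $c$ small. Then the $\chi^2$-divergence of the $d$-fold products is at most $1/4$, which implies (c). □

**Lemma 5.** (i) *If $M_l(v^*)<\infty$ for all $l$, then $N^*\ge d^{1-o(1)}$.*

(ii) *If $\log M_l(v^*)\le Cl^q\log l$ for all $l\ge2$, then*

$$\log(d/N^*)\le C'(\log d)^{1-1/q}(\log\log d)^{1/q}.$$

**Proof.** We show that $N^*>hd/6$ for $\varepsilon\le\Delta(\varpi^*)/24$ and large $d$, provided that $h\to0$, $hd\to\infty$ and some integer $k\ge2$ satisfies

$$(4e)^k\le h^{-1/8},\qquad M_l(v^*)\le h^{-l/8}\ \ (2\le l\le k),\qquad h^k\le d^{-2}.\tag{9}$$

To keep $\varepsilon$ independent of $k$, we match the higher moments by means of rare cells that are heavier than the typical ones.

Put $\lambda_i=i\sqrt h/k$ for $0\le i\le k$. Let $a_{l,i}$ be the coefficient of $\lambda^l$ in the $i$th Lagrange polynomial for these nodes. Then

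$$\sum_ia_{l,i}\lambda_i^j=\mathbb I\{j=l\}\quad(0\le j\le k),\qquad \sum_i|a_{l,i}|\le h^{-l/2}\sum_i\frac{2^kk^k}{i!(k-i)!}\le(4e)^kh^{-l/2}.$$

Take $m_l$ from (5) with $v=v^*$. For $m_1$ choose the image of $\varpi^*$ under $g$, which is a probability measure. Define

$$\Xi=\sum_{l=2}^kh^l\sum_{i=0}^ka_{l,i}\,\delta_{\lambda_i}\otimes(m_l-m_1).$$

This signed measure has total mass zero and is carried by $[0,\sqrt h]\times\Gamma$. By (9) its total variation is at most $2h^{-1/8}\sum_{l\ge2}h^{3l/8}\le4h^{5/8}$. Hence $\int\lambda\,d|\Xi|=o(h)$.

Complete the measures

$$\tfrac12(\delta_h\otimes m_1+\Xi^+)\qquad\text{and}\qquad\tfrac12(\delta_{(h,v^*)}+\Xi^-)$$

to probability measures $\Lambda_0$ and $\Lambda_1$ by adding the same atom at a type $(0,v)$ with $v\in\Gamma$. Conditions (a) and (b) of Lemma 3 hold with $\rho=1/2$. By construction,

$$\int\lambda^jQ(v)\,d(\Lambda_1-\Lambda_0)=0\qquad\text{whenever }\deg Q\le j\le k.$$

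Expand (8) as $\sum_j\lambda^jP_{\nu,j}(v)$. Here $\deg P_{\nu,j}\le j$ and $\sum_\nu|P_{\nu,j}(v)|=2^j/j!$. All types satisfy $\lambda\le\sqrt h$, so

$$\sum_\nu|\Pi_{\Lambda_1}(\nu)-\Pi_{\Lambda_0}(\nu)|\le2\sum_{j>k}\frac{(2\sqrt h)^j}{j!}\le2e^2h^{(k+1)/2}=o(1/d).$$

This gives (c), and the claim follows.

For (i), take any fixed $k\ge3$ and $h=d^{-2/k}$. For (ii), take $k=\lceil(\log d/\log\log d)^{1/q}\rceil$ and $\log(1/h)=C_1k^{q-1}\log k$ with $C_1$ large. In both cases (9) holds for large $d$. □

Let $Z\subset\mathbb R^q$ be the common zero set of all polynomials vanishing on $\Gamma$.

**Theorem 1.** *Let the scale be curved, let $n\ge2r$ and let $\varepsilon$ be small. Then, for large $d$,*

$$c\,d^{2/3}\le N^*\le Cd.$$

*If $Z\cap H=\Gamma$, then $N^*\le Cd^{1-\eta}$ for some $\eta>0$ depending only on the scale. Otherwise $\log N^*/\log d\to1$.*

**Proof.** Since $M_1(v)=1$ on $H$, Lemma 4 with $\kappa=2$ gives the lower bound. By the Weierstrass theorem there is a fixed polynomial $R$ with $R\ge0$ on $H$, $R\ge1$ on $E$ and $R\le\gamma/16$ on $\Gamma$. For $N\ge Cd$ we have $\omega\ge\gamma/8$, so Lemma 2 gives the upper bound.

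Suppose that a polynomial $P$ of degree $\kappa\ge2$ satisfies

$$P=0\ \text{ on }\Gamma,\qquad P>0\ \text{ on }H\setminus\Gamma.\tag{10}$$

Lemma 2 with $R=P/\min_EP$ gives, for $N\ge\kappa$, a test with error probabilities at most

$$2\exp\{-cN\min(1,N/d)^{2\kappa-2}\}.\tag{11}$$

Thus (10) implies $N^*\le Cd^{(2\kappa-2)/(2\kappa-1)}$. If $Z\cap H=\Gamma$, then (10) holds for the sum of squares of finitely many generators of the ideal of polynomials vanishing on $\Gamma$. If $Z\cap H\ne\Gamma$, apply Lemma 5(i) at a point $v^*\in(Z\cap H)\setminus\Gamma$. □

For a ternary response and an analytic scale, the exponent in the first case can be found exactly.

**Corollary 1.** *Under the conditions of Theorem 1, let $q=2$, let $g$ be real analytic near $I$ and let $Z\cap H=\Gamma$. If $\kappa$ is the least degree of a nonzero polynomial vanishing on $\Gamma$, then*

$$N^*\asymp d^{(2\kappa-2)/(2\kappa-1)}.$$

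**Proof.** A curved scale does not lie on a line, so $\kappa\ge2$. By minimality $M_{\kappa-1}$ is finite everywhere, and Lemma 4 gives the lower bound.

Let $P$ have degree $\kappa$ and vanish on $\Gamma$. If a product of polynomials vanishes on an analytic arc, so does one of its factors. Hence $P$ is irreducible. Coprime polynomials in two variables have finitely many common zeros, so $P$ divides every polynomial vanishing on $\Gamma$. Thus $Z=\{P=0\}$, and $P$ has no zeros in the convex set $H\setminus\Gamma$. Consequently $P$ or $-P$ satisfies (10). □

## 4. Applications

In this section we consider model (1) with $q\ge2$, $n\ge2r$ and small $\varepsilon$.

**Example 1.** For the logit link the polynomial

$$P(v)=e^{t_2-t_1}v_2(1-v_1)-v_1(1-v_2)$$

satisfies (10), by (3). Hence $N^*\asymp d^{2/3}$ for all $q$ and all thresholds. By Theorem 1 no curved scale has a smaller order. The test only has to form pairs $(Y,Y')$ of responses within cells and add up the scores

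$$e^{t_2-t_1}\mathbb I\{Y\ge2,\ Y'=0\}-\mathbb I\{Y\ge1,\ Y'\le1\}.\qquad\square$$

**Example 2.** For the complementary log-log link put $a_j=e^{t_j}$ and $z=e^{-\theta}$. Then

$$\Gamma=\{(e^{-a_1z},\dots,e^{-a_qz}):z\in I'\},\tag{12}$$

where $I'\subset(0,\infty)$ is a compact interval. The monomial $v^\nu$ restricts to $e^{-\langle\nu,a\rangle z}$ on $\Gamma$.

Let $q=2$. If $a_2/a_1$ is irrational, these exponentials are distinct. Hence $Z=\mathbb R^2$ and $N^*=d^{1-o(1)}$. If $a_2/a_1=\kappa/\kappa'$ in lowest terms, then $v_2^{\kappa'}-v_1^\kappa$ satisfies (10), while monomials of degree below $\kappa$ still give distinct exponentials. By Corollary 1, $N^*\asymp d^{(2\kappa-2)/(2\kappa-1)}$. In particular, each of the exponents $2/3,\,4/5,\,6/7,\dots$ occurs. □

**Example 3.** For the probit link $N^*=d^{1-o(1)}$ for all $q$ and all thresholds. By Theorem 1 it suffices to show that the functions $\Phi(z-t_j)$ are algebraically independent.

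Put $\varphi=\Phi'$. Let $\tau_1,\dots,\tau_p$ be a basis of the additive group generated by the $t_j$, and consider the differential field $\mathbb F=\mathbb C(z,\varphi(z),e^{\tau_1z},\dots,e^{\tau_pz})$. Its generators are algebraically independent, since distinct monomials in them have distinct orders of growth as $z\to+\infty$. The field contains each $\varphi(z-t_j)$.

Ostrowski's theorem (see [17]) states that if meromorphic primitives of elements of $\mathbb F$ are algebraically dependent over $\mathbb F$, then a nontrivial linear combination of them with constant coefficients lies in $\mathbb F$. Dependence would thus give a nontrivial sum $\sum_jc_j\varphi(z-t_j)$ with a primitive in $\mathbb F$.

For real $u$, consider the automorphism of $\mathbb F$ that fixes $z$ and $\varphi$ and multiplies each $e^{\tau_iz}$ by $e^{\tau_iu}$. It commutes with differentiation. So $\sum_jc_je^{t_ju}\varphi(z-t_j)$ has a primitive in $\mathbb F$ for every $u$. Taking linear combinations, we find that a single $\varphi(z-t_j)$ has one. This contradicts Liouville's theorem that $\Phi$ is not elementary [21]. □

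## 5. Dimensionality reduction

The exponential bound (11) allows all collections of $r$ factors to be tested on one sample.

**Theorem 2.** *Let a curved scale admit a polynomial of degree $\kappa\ge2$ satisfying (10). For the logit link one can take $\kappa=2$. Let $\varepsilon,\delta\in(0,1)$ and $L=\log\big(2\binom nr/\delta\big)$. If*

$$N\ge C\big(d^{(2\kappa-2)/(2\kappa-1)}L^{1/(2\kappa-1)}+L\big),$$

*then one can construct from $N$ observations a list of collections of $r$ factors which, with probability at least $1-\delta$, has both of the following properties.*

(i) *Every significant collection of $r$ factors is listed.*

(ii) *Every listed collection $\beta$ satisfies $\Delta(\beta)<\varepsilon$. Hence $Err(f^\beta)\le Err(f_{opt})+q\varepsilon\max\psi$ for all penalty functions $\psi$ simultaneously.*

**Proof.** List the collections accepted by the test of Lemma 2. By (11), each decision covered by (i) or (ii) is wrong with probability at most $2e^{-L}$. Apply a union bound and (4). □

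**Remark 2.** Theorem 2 does not presuppose that a significant collection of size $r$ exists. On the event in the theorem, an empty list shows that there is none. The test for $\beta$ uses only $(X_\beta,Y)$, so the conclusion remains true if some factors in (2) were never recorded and only collections of recorded factors are examined.

## 6. Complementary log-log link

If $\Gamma$ satisfies no algebraic equation, we use polynomials that are very small on $\Gamma$ instead.

**Lemma 6.** *Let an integer $k\ge2$ and numbers $V>0$, $B\ge1$ depend on $d$, with $V/(k\log k)\to\infty$ and $Be^V\le d^{1/5}$. Suppose that for every $v\in E$ there is a polynomial $Q_v$ of degree at most $k$ such that*

$$Q_v(v)=1,\qquad\|Q_v\|_\Gamma\le e^{-V},\qquad\|Q_v\|\le B.\tag{13}$$

*Then $N^*\le\lceil de^{-V/(4k)}\rceil$ for large $d$.*

**Proof.** The space of polynomials of degree at most $k$ has dimension $D\le(k+1)^q$. Those satisfying the two inequalities in (13) form a compact neighborhood of zero. Choose $Q_1,\dots,Q_D$ in this neighborhood so that the determinant of their coefficients has maximal modulus. By Cramer's rule, each $Q_v$ is a linear combination of the $Q_i$ with coefficients in $[-1,1]$.

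Hence $R=D\sum_iQ_i^2$ is nonnegative and is at least $1$ on $E$. Also $\deg R\le2k$, $\|R\|_\Gamma\le D^2e^{-2V}$ and $\|R\|\le D^2B^2$.

Apply Lemma 2 with degree $2k$ and $N=\lceil de^{-V/(4k)}\rceil$. For large $d$,

$$\omega\ge(\gamma/(16k))^{2k}e^{-V/2}\ge e^{-V}\ge2\|R\|_\Gamma.$$

The exponent in (7) is at least $de^{-4V}B^{-4}\ge d^{1/5}$ in modulus, so both error probabilities tend to zero. □

We use the notation of (12) and write $|\nu|=\max_j|\nu_j|$. Consider the condition

$$|\langle\nu,a\rangle|\ge c_0|\nu|^{1-q}\big(\log(e|\nu|)\big)^{-A},\qquad\nu\in\mathbb Z^q\setminus\{0\},\tag{14}$$

with $c_0>0$ and $A\ge0$. By the Borel–Cantelli lemma it holds with $A=2$ for Lebesgue almost all thresholds. It holds with $A=0$ for $t_j=(j/q)\log2$. Indeed, $\langle\nu,a\rangle$ is then a nonzero integer of the field $\mathbb Q(2^{1/q})$, and its other $q-1$ conjugates are $O(|\nu|)$.

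**Theorem 3.** *Consider the complementary log-log link with $q\ge2$ and thresholds satisfying (14). Let $n\ge2r$ and let $\varepsilon$ be small. Then, for large $d$,*

$$c(\log d)^{1-1/q}(\log\log d)^{1/q-(q+1)A}\le\log\frac d{N^*}\le C(\log d)^{1-1/q}(\log\log d)^{1/q}.$$

*For $A=0$ the two sides have the same order.*

**Proof.** *The right inequality.* We need an estimate of the kind obtained in [13,16]. Let $Q=\sum_\nu c_\nu v^\nu$ have degree at most $l$, where $l\ge2$. It has $D\le(l+1)^q$ coefficients. Let $z_0$ be the left endpoint of $I'$ and put $\delta=|I'|/(lD)$. The values of $Q$ on $\Gamma$ at $z=z_0+i\delta$, $0\le i<D$, are

$$\sum_\nu c_\nu e^{-\langle\nu,a\rangle z_0}x_\nu^i,\qquad x_\nu=e^{-\langle\nu,a\rangle\delta}\in[c,1].$$

By (14) the $x_\nu$ are at least $l^{-C}$ apart. Combine these values using the coefficients of the Lagrange polynomials for the nodes $x_\nu$. This gives $|c_\nu|\le e^{Cl}(2l^C)^D\|Q\|_\Gamma$. Hence $\log M_l(v)\le Cl^q\log l$ on $H$, and Lemma 5(ii) applies.

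*The left inequality.* Let $v\in E$ and write $v_j=e^{-b_j}$. The vector $b$ is bounded on $E$. By (3) and compactness, $|a_1b_2-a_2b_1|\ge c$ there.

Fix a large constant $C_1$. We claim that for each large integer $\ell$ there is $\nu^\circ\in\mathbb Z^q$ such that

$$0<\langle\nu^\circ,a\rangle<c_0\ell^{1-q}(\log e\ell)^{-A},\qquad|\langle\nu^\circ,b\rangle|\ge C_1\ell,\qquad|\nu^\circ|\le C\ell(\log\ell)^{(q+1)A}.\tag{15}$$

For large $T$, the symmetric convex body $\{x:|x|\le T,\ |\langle x,a\rangle|\le T^{1-q}\}$ has volume at least $c$. By (14), its first minimum with respect to $\mathbb Z^q$ is at least $c(\log T)^{-A/q}$. Minkowski's second theorem [8] states that the product of the successive minima and the volume is at most $2^q$. So the last minimum is at most $\Lambda=C(\log T)^A$, and the body dilated by $\Lambda$ contains $q$ linearly independent integer vectors.

In the coordinates $(\langle x,a\rangle,\langle x,b\rangle,x_3,\dots,x_q)$, the determinant of these vectors has modulus at least $|a_1b_2-a_2b_1|\ge c$. Therefore one of them, say $\nu^\circ$, satisfies

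$$|\langle\nu^\circ,b\rangle|\ge cT\Lambda^{1-q},\qquad|\langle\nu^\circ,a\rangle|\le\Lambda T^{1-q},\qquad|\nu^\circ|\le\Lambda T.$$

Take $T=C_2\ell(\log\ell)^{qA}$ with $C_2$ large, and change the sign of $\nu^\circ$ if necessary. This proves (15).

Let $S=\{|\nu^\circ|,\dots,|\nu^\circ|+\ell\}^q$ and $S'=S+\nu^\circ$. Both sets consist of nonnegative multi-indices of total degree at most $k=\lceil C\ell(\log\ell)^{(q+1)A}\rceil$. By (14) and (15), the numbers $\xi_\nu=\langle\nu,a\rangle$, arranged in increasing order, come alternately from $S$ and from $S'$.

In contrast, for large $C_1$ the values of $\langle\nu,b\rangle$ on $S$ and on $S'$ lie in two intervals at distance at least $2$. Let $b_0\le Ck$ be the midpoint of the gap. Then $v^\nu-e^{-b_0}$ has one sign on $S$, the opposite sign on $S'$, and modulus at least $e^{-Ck}$.

Put $p=2(\ell+1)^q-1$ and

$$Q(w)=\sum_{\nu\in S\cup S'}c_\nu w^\nu,\qquad c_\nu=\prod_{\nu'\ne\nu}(\xi_\nu-\xi_{\nu'})^{-1}.$$

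The $c_\nu$ are the weights of the divided difference of order $p$ at the nodes $\xi_\nu$. They alternate in sign, sum to zero and satisfy $|c_\nu|\ge(Ck)^{-p}$. Consequently all terms in $Q(v)=\sum_\nu c_\nu(v^\nu-e^{-b_0})$ have the same sign, and

$$|Q(v)|\ge e^{-Ck}\|Q\|\ge e^{-Ck}(Ck)^{-p}.$$

On $\Gamma$, the value of $Q$ is the divided difference of $\xi\mapsto e^{-\xi z}$. Hence $\|Q\|_\Gamma\le C^p/p!$. For large $\ell$, the polynomial $Q_v=Q/Q(v)$ thus satisfies

$$\|Q_v\|\le e^{Ck},\qquad\|Q_v\|_\Gamma\le e^{Ck}(Ck/p)^p\le\exp(-\ell^q\log\ell).$$

Apply Lemma 6 with $V=\ell^q\log\ell$, $B=e^{Ck}$ and $\ell=\lfloor(\log d/(10\log\log d))^{1/q}\rfloor$. The ratio $V/k$ has the order stated on the left. □

## 7. Probit link

For the probit link no arithmetic condition is needed. In Lemmas 7 and 8 we take $q=2$ and shift the score so that $g(z)=(\Phi(z),\Phi(z-t))$ with $t>0$. We regard $g$ as an entire map.

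Integration by parts in $\Phi(z)=\varphi(z)\int_0^\infty e^{zu-u^2/2}\,du$ gives

$$\Phi(z)=-\frac{\varphi(z)}z\big(1+O(|z|^{-2})\big),\qquad\operatorname{Re}z\le0,\ |z|\to\infty.\tag{16}$$

Together with $1-\Phi(z)=\Phi(-z)$, this yields, for all $z\in\mathbb C$,

$$|\Phi(z)|\le Ce^{|z|^2/2},\qquad\min(|\Phi(z)|,|1-\Phi(z)|)\le\frac{C|\varphi(z)|}{1+|z|}.\tag{17}$$

Suppose that $|z|\to\infty$ while $\Phi(z)$ stays in a compact subset of $\Omega=\mathbb C\setminus\{0,1\}$. Then $\operatorname{Re}z^2=O(\log|z|)$, so $|\operatorname{Re}z|\to\infty$. Since $\varphi(z-t)/\varphi(z)=e^{tz-t^2/2}$, relation (16) shows that for such $z$

$$\Phi(z-t)\to0\ \text{ if }\operatorname{Re}z\to-\infty,\qquad|\Phi(z-t)|\to\infty\ \text{ if }\operatorname{Re}z\to+\infty.\tag{18}$$

Let $\mathcal G$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. It is continuous on $\mathbb C$, vanishes on $I$, is positive and harmonic off $I$, and equals $\log|z|+O(1)$ at infinity.

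The proof of the next lemma follows the method of [12], which interpolates at many preimages of one value.

**Lemma 7.** *If $l\ge2$ and $\deg Q\le l$, then $\|Q\|\le\exp(Cl^2\log l)\,\|Q\|_\Gamma$.*

**Proof.** It suffices to treat large $l$. Let $w\in[1/4,1/2]$. In a narrow sector around the ray $\arg z=3\pi/4$, put $\zeta=z^2$. By (16), a holomorphic branch of $-2\log\Phi(z)$ equals $\zeta+\log|\zeta|+O(1)$ for large $|\zeta|$.

Let $J$ be large and, for integers $j\in[J,2J]$, put $\zeta_j=-4\pi\mathrm ij-\log J$. By Rouché's theorem, the equation $\log\Phi(z)=\log w+2\pi\mathrm ij$ has a root $z_j$ with $z_j^2=\zeta_j+O(1)$. Thus $z_j=-\sqrt{\zeta_j}+O(J^{-1/2})$, with the principal square root. By (16),

$$\log|\Phi(z_j-t)|=\log w-t^2/2-t\operatorname{Re}\sqrt{\zeta_j}+O(J^{-1/2}).$$

All remainders are uniform in $w$, $j$ and $J$. The derivative of $\operatorname{Re}\sqrt{\zeta_j}$ in $j$ is at least $cJ^{-1/2}$.

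Choose a large integer $C_1$, put $J=C_1l$ and keep the indices $j=J,J+C_1,\dots,2J$. We obtain $l+1$ roots of $\Phi(z)=w$ in a disc $|z|\le C_2\sqrt l$. At these roots the values $\Phi(z-t)$ lie in the unit disc and are at least $e^{-C\sqrt l}$ apart. Interpolate $Q$ in its second variable at these values, and then in its first variable at $l+1$ equally spaced points $w\in[1/4,1/2]$. This gives

$$\|Q\|\le e^{Cl^2}\max_{|z|\le C_2\sqrt l}|Q(g(z))|.\tag{19}$$

Now let $\|Q\|=1$ and $\|Q\|_\Gamma\le e^{-V}$ with $V\ge0$. Put $\rho=1+\max_{|z|\le C_2\sqrt l}\mathcal G(z)=O(\log l)$. The ellipse $\{\mathcal G\le\rho\}$ lies in a disc of radius $C\sqrt l$, where $\log|Q\circ g|\le Cl^2$ by (17). By the maximum principle,

$$\log|Q(g(z))|\le-V(1-\mathcal G(z)/\rho)+Cl^2\le-V/\rho+Cl^2,\qquad|z|\le C_2\sqrt l.$$

Comparison with (19) yields $V\le Cl^2\log l$. □

We next bound $M_l(v)$ from below at every $v\in E$. Counting coefficients produces polynomials that are very small on $\Gamma$, but these could also be small at $v$. We work instead with the Cauchy transform of the measure (5), a device from the theory of polynomial and projective hulls (see [15]). The property of $\Phi$ that we exploit is that only $O(J)$ branches of $\Phi^{-1}$ can be reached along paths of length $J$ in a suitable metric.

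**Lemma 8.** *For every compact $E\subset H\setminus\Gamma$ there is $c>0$ such that*

$$M_{4k}(v)\ge\exp\big(ck^2/(\log k)^4\big)$$

*for all $v\in E$ and all large $k$.*

**Proof.** By compactness it suffices to treat $v$ near a fixed $v^\circ\in E$, and the constants may depend on $v^\circ$. Let $w:\mathbb D\to\Omega$ be the universal covering by the unit disc, with $w(0)=v_1^\circ$. Functions on $\Omega$ are also viewed as functions of $\tau\in\mathbb D$.

*Step 1: a subharmonic barrier.* Put

$$\varrho(w)=\frac1{\min(|w|,|1-w|)},\qquad\sigma(w)=\log\big(e+|w|^2+|w|^{-2}+|1-w|^{-2}\big)\ge1.$$

Let $D(\tau)$ be the distance from $0$ to $\tau$ in the lift of the metric $\varrho|dw|$. We have $|\nabla\sigma|\le C\varrho$ everywhere, so $\sigma\le C(1+D)$. Near $0$, $1$ and $\infty$ we also have $|\nabla\sigma|\ge c\varrho$.

The hyperbolic density of $\Omega$ is comparable to $\varrho/\sigma$, by its standard asymptotics at the three punctures [1, Chapter 1]. It follows that the sets $\{D\le J\}$ are compact and that $\log\sigma$ is Lipschitz in the hyperbolic metric. Hence $D$ varies by at most $C\sigma(\tau)$ on the hyperbolic disc of radius one about $\tau$.

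Average $D$ against a smooth, isometry-invariant probability kernel supported on these discs, and call the result $\widetilde D$. Writing $\nabla_h^2$ for the hyperbolic Laplacian, we obtain

$$|\widetilde D-D|\le C\sigma,\qquad|\nabla_h^2\widetilde D|\le C\sigma.$$

The function $\sigma$ is the logarithm of a sum of squared moduli of holomorphic functions, among which are a constant and $w$. So $\nabla^2\sigma>0$ on $\Omega$, and

$$\nabla^2(\sigma\log\sigma)=(1+\log\sigma)\nabla^2\sigma+|\nabla\sigma|^2/\sigma\ge c\varrho^2/\sigma.$$

Thus $\nabla_h^2(\sigma\log\sigma)\ge c\sigma$. For large $C$, the function $W=C\sigma\log\sigma-\widetilde D$ is therefore smooth and subharmonic on $\mathbb D$. For every $J\ge2$ it satisfies

$$W\le-D+C_0\,\sigma\log J\qquad\text{on }\{D\le J\}.\tag{20}$$

*Step 2: the branches of $\Phi^{-1}$.* By (17), a local solution of $\Phi(z)=w$ satisfies $(1+|z|)|dz|\le C\varrho|dw|$. It stays bounded along paths of finite length and, since $\Phi'$ has no zeros, it continues along them. By the monodromy theorem, the roots of $\Phi(z)=w(\tau)$ are holomorphic functions $z_i(\tau)$ on $\mathbb D$, and

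$$\big|(1+|z_i(\tau)|)^2-(1+|z_i(0)|)^2\big|\le CD(\tau).\tag{21}$$

Put $y_i=\Phi(z_i-t)$. These functions are pairwise distinct. Indeed, $dy_i/dw=e^{tz_i-t^2/2}$, so $y_i\equiv y_j$ makes $z_i-z_j$ constant. Differentiating $\Phi(z_i)=\Phi(z_j)$ then shows that $z_i^2-z_j^2$ is constant as well. Since $z_i$ is not constant, $z_i\equiv z_j$.

Let $S_0=\{i:y_i(0)=v_2^\circ\}$. This set is finite by (18), and the corresponding roots $z_i(0)$ are nonreal by (3). If it is empty, let $S_0$ consist of the index of any one nonreal root. Such roots exist, because the construction in Lemma 7 works for every fixed $w\in(0,1)$.

By (18), (21) and continuity, we can choose $\eta\in(0,1)$ and a small closed disc $O$ about $0$ on which

$$\mathcal G(z_j)\ge2\eta\quad(j\in S_0),\qquad|y_i-v_2^\circ|\ge2\eta\quad(i\notin S_0).\tag{22}$$

We may also require that $y_j\ne y_{j'}$ everywhere on $\partial O$ for distinct $j,j'\in S_0$. From now on $v$ is so close to $v^\circ$ that $v_1=w(\tau_v)$ for some $\tau_v\in O$ and $|v_2-v_2^\circ|\le\eta$.

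Put $J=\lfloor c_1k/(\log k)^2\rfloor$, where the small constant $c_1$ is chosen below. Let $S=\{i:|z_i(0)|^2\le C_1J\}$. By (21), for $C_1$ large this set contains $S_0$ and every $i$ for which $z_i$ comes within distance one of $I$ somewhere on $\{D\le J\}$. By Jensen's formula and (17), $\sharp S\le CJ\le k$ for large $k$. Also $|y_i|\le e^{CJ}$ on $\{D\le J\}$ for $i\in S$.

*Step 3: the Cauchy transform.* Put $M=M_{4k}(v)$, which is finite by Lemma 7. Let $m=m_{4k}$ be the measure in (5), and denote points of $\Gamma$ by $(x,y)$. For $j\in S_0$ set

$$A_j(\tau,y)=\prod_{i\in S\setminus\{j\}}(y-y_i(\tau)),\qquad F_j(\tau)=(w-v_1)\int\frac{A_j(\tau,y)}{w-x}\,dm(x,y)-A_j(\tau,v_2),$$

where $w=w(\tau)$. We study $F_j$ on the relatively compact open set $U_j=\{D<J,\ \mathcal G(z_j)>\eta\}$, which contains $O$ for large $k$.

Let $\tau\in U_j$ and $(x,y)=g(\theta)$ with $\theta\in I$. If $|w-x|$ is below a suitable constant, the equation $\Phi(z)=w$ has a root with $|z-\theta|\le C|w-x|\le1$ and $\mathcal G(z)<\eta$. This root is $z_i(\tau)$ for some $i\in S\setminus\{j\}$, and $|y-y_i(\tau)|\le C|w-x|$. Hence the quotient $A_j(\tau,y)/(w-x)$ has only removable singularities in $U_j$ and is bounded there by $e^{CJ^2}$. In particular, $F_j$ is holomorphic in $U_j$, and $|F_j|\le Me^{CJ^2}$ where $|w|\le2$.

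For $|w|>2$, apply (5) to $A_j(\tau,y)(w^{3k}-x^{3k})/(w-x)$, which is a polynomial in $(x,y)$ of degree at most $4k$. We get

$$w^{3k}F_j(\tau)=(w-v_1)\int\frac{x^{3k}A_j(\tau,y)}{w-x}\,dm-v_1^{3k}A_j(\tau,v_2).$$

So throughout $U_j$ we have $|F_j|\le Me^{C(J^2+k)}(1+|w|)^{-3k}$. Note that $|w(1-w)|(1+|w|)^{-3}\le Ce^{-\sigma/2}$. Therefore, for $C_2$ large, the subharmonic function

$$u=\log|F_j|+k\log|w(1-w)|-\log M-C_2(J^2+k)$$

satisfies $u\le-k\sigma/2$ on $U_j$.

*Step 4: the maximum principle.* Put $a=k/(2C_0\log J)$. By (20), $u+aW\le-aD$ on $U_j$. By (21), for $C_3$ large the function

$$\chi=\frac{\mathcal G(z_j)-\eta}{C_3\log J}$$

takes values in $[0,1]$ on the closure of $U_j$. It is harmonic in $U_j$. At each boundary point either $D=J$ or $\chi=0$, so $J\chi\le D$ there. The maximum principle gives

$$u+aW+aJ\chi\le0\qquad\text{on }U_j.$$

On $O$ the functions $W$ and $\log|w(1-w)|$ are bounded, and $\chi\ge c/\log J$ by (22). Hence

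$$\log|F_j|\le\log M+C(J^2+k)-ckJ/(\log k)^2\qquad\text{on }O,$$

with $c$ and $C$ independent of $c_1$. Choosing $c_1$ small, we conclude that for large $k$

$$\max_O|F_j|\le M\exp\big(-ck^2/(\log k)^4\big),\qquad j\in S_0.\tag{23}$$

*Step 5: evaluation at $v$.* Let $A(\tau,y)=\prod_{i\in S\setminus S_0}(y-y_i(\tau))$, and define $F$ as $F_j$ with $A$ in place of $A_j$. By (22) and the argument of Step 3, the quotients $A(\tau,y)/(w-x)$, and hence $F$, are holomorphic near $O$.

The Lagrange polynomials for the nodes $y_j$, $j\in S_0$, sum to one. So on $\partial O$

$$F=\sum_{j\in S_0}F_j\prod_{j'\in S_0\setminus\{j\}}(y_j-y_{j'})^{-1}.$$

The products are bounded on $\partial O$ independently of $k$. By (23) and the maximum principle, $|F(\tau_v)|\le CM\exp(-ck^2/(\log k)^4)$.

On the other hand, $w(\tau_v)=v_1$. Thus (22) gives $|F(\tau_v)|=|A(\tau_v,v_2)|\ge\eta^{\sharp S}\ge e^{-CJ}$. Comparing the two estimates proves the lemma. □

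**Theorem 4.** *Consider the probit link with $q=2$ and arbitrary thresholds $t_1<t_2$. Let $n\ge2r$ and let $\varepsilon$ be small. Then, for large $d$,*

$$c\,\frac{(\log d)^{1/2}}{(\log\log d)^{9/2}}\le\log\frac d{N^*}\le C(\log d)^{1/2}(\log\log d)^{1/2}.$$

*The left inequality holds for every $q\ge2$.*

**Proof.** The right inequality follows from Lemmas 7 and 5(ii).

By Lemma 8, for each $v\in E$ there is a polynomial $Q_v$ of degree at most $4k$ with $Q_v(v)=1$ and $\|Q_v\|_\Gamma\le e^{-V}$, where $V=ck^2/(\log k)^4$. By Lemma 7, $\|Q_v\|\le B=\exp(Ck^2\log k)$. Take $k=\lfloor c_2(\log d/\log\log d)^{1/2}\rfloor$ with $c_2$ so small that $Be^V\le d^{1/5}$. Lemma 6, applied with degree $4k$, gives the left inequality.

For $q>2$, use the same polynomials in $(v_1,v_2)$. By (3), the projection of $E$ to these coordinates is a compact subset of the projected hull that misses the projected curve. □

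**Remark 3.** For the probit link with $q>2$ we have proved only that $\log(d/N^*)$ is at least $(\log d)^{1/2-o(1)}$ and is $o(\log d)$. Theorem 3 suggests the order $(\log d)^{1-1/q+o(1)}$, but we have no proof of this. The exact power of $\log\log d$ in Theorem 4 also remains undetermined.
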